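# On the statistical tractability of Moebius inversion for Boolean random set models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covering functional of the grains of a Boolean model gives the mean number of grains that contain a test set. It is a Moebius transform of the logarithm of the generating functional, and direct inversion may need exponentially many images. It is shown here that, whenever the probability of covering a point is bounded away from one, it can be estimated within $\varepsilon$, simultaneously for all subsets of an $n$-point window, from a number of independent images polynomial in $n$ and $1/\varepsilon$. Nothing is assumed about the shapes, sizes or number of the grains. For a fixed coverage bound below $1-e^{-\pi}\approx0.957$, the dependence on $n$ is linear. The intensity of every maximal grain can then also be estimated from polynomially many images, whereas no such bound holds for non-maximal grains or for the mean number of germs. The main result concerns sample size only. Polynomial running time is obtained in two special cases: known Boolean clutter, and the fixed-grain binomial model.

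*Keywords:* Random sets; Boolean model; Covering functional; Moebius inversion; Sample complexity

## 1. Introduction

Let $L$ be a window of $n$ points. A *grain measure* $w$ assigns a weight $w(G)\ge0$ to each non-empty $G\subseteq L$. The sets of positive weight are the *grains*. The associated Boolean random set is

$$X=\bigcup_{G:\,N_G\ge1}G,$$

where the germ counts $N_G$ are independent Poisson variables with means $w(G)$. The total mass $|w|$ is the mean number of germs.

Every Boolean model in $\mathbb R^d$ or $\mathbb Z^d$, with arbitrary random grains, takes this form when observed at finitely many points [2]. So does the *fixed-grain binomial* model of Sidiropoulos [1], in which each of a list of distinct grains is present independently with probability $\lambda<1$. There, each grain has weight $-\ln(1-\lambda)$.

The generating and covering functionals of $X$ are

$$Q_w(A)=P(X\cap A=\emptyset),\qquad R_w(A)=P(X\supseteq A).$$

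The grains have a hitting and a covering functional of their own:

$$H_w(A)=w\{G:G\cap A\ne\emptyset\},\qquad C_w(K)=w\{G:G\supseteq K\}\quad(K\neq\emptyset).$$

In a stationary model, these are the germ intensity times the mean volume of the dilated and of the eroded grain, respectively. The first is given by $H_w=-\ln Q_w$. The second calls for Moebius inversion:

$$C_w(K)=\sum_{A\subseteq K}(-1)^{|A|}\ln Q_w(A).\tag{1}$$

In Ref. [1], the passage between the functionals suited to dilation and those suited to erosion was identified as a computational barrier. For inference there is an earlier difficulty. Eq. (1) adds up $2^{|K|}$ errors, and it involves probabilities that may be exponentially small in $|K|$. It is therefore unclear whether a moderate number of images determines $C_w$ at all, even with unlimited computation.

We show that it does. The only assumption is that $w$ belongs to the class

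$$\mathcal W_t=\{w:\ H_w(\{a\})\le t\ \text{ for all }a\in L\}$$

for a fixed $t$. Equivalently, each point is vacant with probability at least $e^{-t}$. The model may have $2^n-1$ free parameters, and its grains may almost never appear in isolation.

Earlier work obtains control from other assumptions. The statistics of Boolean models relies largely on the capacity functional, or on convex or spherical grains [3–5]. Approximate inclusion–exclusion needs intersections of order about $\sqrt n$ [6,7]. Shorter formulas and faster transforms are available under sparsity [8,9]. In learning theory, the model is a case of a noisy-OR network. Results for such networks assume few grains through each point [10,11], a known structure [12], or a random one [13].

The closest work is on *population recovery* [14–19]. Moitra and Saks [15] recover an arbitrary distribution from polynomially many samples under independent erasures. Refs. [16,17] handle independent bit flips when the support is small. In our problem each grain is occluded by the others, so the noise is both correlated and unknown, and no support bound is available. We know of no earlier polynomial bound in this generality.

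Several of our tools are borrowed. The use of bounded analytic functions comes from Refs. [15,18,19]. Adding noise in order to extrapolate back to none is the idea of Cook and Stefanski [20]. The passage from a strip to a disk is as in Barvinok [21], and convolution logarithms are standard in decompounding [22]. The new ingredients are a window-independent bound on covering probabilities at complex intensity, and a conditioning argument that removes the need to know the noise.

Section 2 proves the stability theorem and draws its statistical consequences. Section 3 establishes its limits and treats two polynomial-time cases. Section 4 lists what remains open.

## 2. The covering functional of the grains is stably determined by that of the image

**Theorem 1.** *For every $t>0$ there are constants $c<\infty$ and $\theta\in(0,1)$, depending only on $t$, with the following property. Let $L$ be finite, $w,w'\in\mathcal W_t$, $\emptyset\ne K\subseteq L$, and*

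$$\delta=\max_{A\subseteq K}|R_w(A)-R_{w'}(A)|.$$

*Then*

$$|C_w(K)-C_{w'}(K)|\le c\,|K|\,\delta^\theta .$$

*If $t<\pi$, the factor $|K|$ can be omitted.*

### 2.1. Preliminaries

Complex measures on the power set of $L$ form a commutative algebra under

$$(\mu*\sigma)(S)=\sum_{U\cup V=S}\mu(U)\sigma(V).$$

Write $[U]$ for the unit mass at $U$. The identity is $I=[\emptyset]$. Define

$$\|\mu\|=\sum_U|\mu(U)|,\qquad \mu^\uparrow(A)=\sum_{U\supseteq A}\mu(U),\qquad \|\mu\|_*=\max_{A\subseteq L}|\mu^\uparrow(A)|.$$

The norm $\|\cdot\|$ is submultiplicative, so $\exp\mu$ is defined by its power series and $\|\exp\mu\|\le e^{\|\mu\|}$. Moreover,

$$(\mu*\sigma)^\uparrow(A)=\sum_U\sigma(U)\,\mu^\uparrow(A\setminus U),\qquad\text{hence}\qquad\|\mu*\sigma\|_*\le\|\mu\|_*\,\|\sigma\|.\tag{2}$$

The law of $X$ is $P_w=\exp(w-|w|I)$. Thus $R_w=P_w^\uparrow$ and $P_{u+v}=P_u*P_v$. For complex $z$, put $P_{zw}=\exp(z(w-|w|I))$. This measure has total mass 1, but its norm $\|P_{zw}\|$ may be exponentially large in $n$. Its covering functional nevertheless stays bounded on a region that does not depend on $n$. Let

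$$\rho=\min\{1,\ e^{-3t}/(2t)\},\qquad\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,2])\le\rho\}.$$

**Lemma 1.** *If $u\in\mathcal W_t$ and $z\in\Omega$, then $\|P_{zu}\|_*\le1$.*

**Proof.** We prove $|P_{zu}^\uparrow(A)|\le1$ by induction on $|A|$, for all $u\in\mathcal W_t$ at once. For $A=\emptyset$ the value is 1.

Otherwise choose $a\in A$. Write $u=u_1+u_0$, where $u_1$ carries the grains containing $a$, and let $f=|u_1|\le t$. Then

$$P_{zu_1}=e^{-zf}I+\sigma,\qquad\sigma=e^{-zf}\sum_{j\ge1}\frac{z^ju_1^{*j}}{j!}.$$

On $\Omega$ we have $|z|\le3$ and $|z|-\operatorname{Re}z\le2\rho$. Therefore

$$\|\sigma\|\le e^{f(|z|-\operatorname{Re}z)}\bigl(1-e^{-f|z|}\bigr)\le e^{2\rho t}\bigl(1-e^{-3t}\bigr)\le1.$$

The measure $P_{zu_0}$ is supported on sets avoiding $a$, so $P_{zu_0}^\uparrow(A)=0$. By Eq. (2),

$$P_{zu}^\uparrow(A)=\sum_U\sigma(U)\,P_{zu_0}^\uparrow(A\setminus U).$$

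Every $U$ in the support of $\sigma$ contains $a$, so the induction hypothesis applies to each term. □

The next lemma extrapolates from intensities above the given one down to zero.

**Lemma 2.** *There are $B>1$, $\beta\in(0,1)$ and $c_0$, depending only on $t$, such that the following holds. For each $J\ge1$ there are explicit numbers $z_0,\dots,z_J\in[1,2]$ and real $\kappa_0,\dots,\kappa_J$, depending only on $t$ and $J$, with*

$$\sum_j|\kappa_j|\le B^J,\qquad\Bigl\|I-\sum_j\kappa_jP_{z_ju}\Bigr\|_*\le c_0\beta^J\quad\text{for all }u\in\mathcal W_t.$$

**Proof.** On the unit disk let

$$\psi(\zeta)=1+\frac\rho\pi\log\frac{1+\zeta}{1-\zeta}.$$

Define $0<r_1<r_2<1$ by $\psi(r_1)=2$ and $\psi(r_2)=2+\rho/2$. Then $\psi(-r_1)=0$. For $|\zeta|\le r_2$ we have $|\operatorname{Im}\psi|\le\rho/2$ and $|\operatorname{Re}\psi-1|\le1+\rho/2$, so $\psi(\zeta)\in\Omega$. Put

$$s=\min\Bigl\{r_1,\frac{r_2-r_1}3\Bigr\},\qquad\zeta_j=\frac{js}J,\qquad z_j=\psi(\zeta_j),\qquad\kappa_j=\prod_{i\ne j}\frac{-r_1-\zeta_i}{\zeta_j-\zeta_i}.$$

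Since $r_1+s<1$,

$$\sum_j|\kappa_j|\le\sum_j\frac{(J/s)^J}{j!\,(J-j)!}=\frac{(2J/s)^J}{J!}\le(2e/s)^J.$$

Take $B=2e/s$. Now fix $A$, and let $g(\zeta)=P_{\psi(\zeta)u}^\uparrow(A)$. This function is analytic in the unit disk, and $|g|\le1$ for $|\zeta|\le r_2$ by Lemma 1. The residue theorem gives

$$g(-r_1)-\sum_j\kappa_jg(\zeta_j)=\frac1{2\pi i}\oint_{|\zeta|=r_2}\frac{g(\zeta)}{\zeta+r_1}\prod_{j=0}^J\frac{-r_1-\zeta_j}{\zeta-\zeta_j}\,d\zeta.$$

The right side has modulus at most $c_0\beta^{J+1}$, where $c_0=r_2/(r_2-r_1)$ and $\beta=(r_1+s)/(r_2-s)<1$. Finally, $g(-r_1)=I^\uparrow(A)$. □

From now on, $\theta=\ln(1/\beta)/\ln(B/\beta)$.

**Lemma 3.** *Let $u\in\mathcal W_t$, $\|\mu\|\le2$ and $0<\delta\le1$. If $\|\mu*P_u\|_*\le M\delta$, then $\|\mu\|_*\le(2c_0+MB)\delta^\theta$.*

**Proof.** Decompose

$$\mu=\mu*\Bigl(I-\sum_j\kappa_jP_{z_ju}\Bigr)+(\mu*P_u)*\sum_j\kappa_jP_{(z_j-1)u}.$$

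Each $P_{(z_j-1)u}$ is a probability measure. Eq. (2) and Lemma 2 give $\|\mu\|_*\le2c_0\beta^J+M\delta B^J$. Let $J$ be the least positive integer not below $\ln(1/\delta)/\ln(B/\beta)$. Then $\beta^J\le\delta^\theta$ and $\delta B^J\le B\delta^\theta$. □

### 2.2. Proof of Theorem 1

Replace every grain by its trace on $K$, adding the weights of equal traces and discarding empty ones. We may thus assume $L=K$, so that $\delta=\|P_w-P_{w'}\|_*\le1$. If $\delta=0$, the two laws coincide by Moebius inversion, and Eq. (1) gives the result. Assume $\delta>0$. All constants implied by $O(\cdot)$ depend only on $t$.

*Step 1: conditioning on a few vacant points.* Let $w_A$ be the restriction of $w$ to the grains that avoid $A$. We claim that, for $|A|\le2t+2$,

$$|H_w(A)-H_{w'}(A)|=O(\delta),\qquad\|P_{w_A}-P_{w'_A}\|_*=O(\delta).\tag{3}$$

The restriction of $P_w$ to sets avoiding $A$ is $Q_w(A)P_{w_A}$. For any measure $\mu$ and any set $S$,

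$$\mu\{U:U\supseteq S,\ U\cap A=\emptyset\}=\sum_{A'\subseteq A}(-1)^{|A'|}\mu^\uparrow(S\cup A').$$

Consequently,

$$\|Q_w(A)P_{w_A}-Q_{w'}(A)P_{w'_A}\|_*\le2^{|A|}\delta.$$

Taking $S=\emptyset$ gives $|Q_w(A)-Q_{w'}(A)|\le2^{|A|}\delta$. Both of these probabilities are at least $e^{-t|A|}$, and Eq. (3) follows.

*Step 2: isolating the grains through one point.* Call a real measure $\nu$ *flat* if

$$\|\nu\|=O(1)\qquad\text{and}\qquad\|\exp\nu-I\|_*=O(\delta^\theta).$$

A sum of $O(1)$ flat measures, with arbitrary signs, is flat. This follows from Eq. (2) and the identities

$$\exp(\nu_1+\nu_2)-I=(\exp\nu_1-I)*\exp\nu_2+(\exp\nu_2-I),$$

$$\exp(-\nu)-I=-(\exp\nu-I)*\exp(-\nu).$$

Fix $a\in K$. For $A\not\ni a$, let $\nu_A$ be the restriction of $w-w'$ to the grains that contain $a$ and avoid $A$. We show that $\nu_A$ is flat whenever $|A|\le2t+1$.

Put $v=w_{A\cup\{a\}}$ and $u=w_A-v$, and define $v',u'$ in the same way. Then $\nu_A=u-u'$, and

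$$(P_u-P_{u'})*P_v=(P_{w_A}-P_{w'_A})+P_{u'}*(P_{v'}-P_v).$$

By Eqs. (2) and (3), the right side has $\|\cdot\|_*$-norm $O(\delta)$. Since $v\in\mathcal W_t$, Lemma 3 yields $\|P_u-P_{u'}\|_*=O(\delta^\theta)$.

The masses $|u|$ and $|u'|$ are at most $t$. They differ by $O(\delta)$, because $|u|=H_w(A\cup\{a\})-H_w(A)$. As $\exp u=e^{|u|}P_u$, we obtain

$$\|\exp u-\exp u'\|_*=O(\delta^\theta).$$

Convolution with $\exp(-u')$, whose norm is at most $e^t$, shows that $\nu_A$ is flat.

*Step 3: taking logarithms.* The power series of $h(x)=x/(e^x-1)$ has radius of convergence $2\pi$. Suppose $\nu$ is flat and $\|\nu\|\le\tau<2\pi$, where $\tau$ depends only on $t$. Then $\|h(\nu)\|=O(1)$ and $\nu=(\exp\nu-I)*h(\nu)$. Hence

$$\|\nu\|_*=O(\delta^\theta).\tag{4}$$

If $t<\pi$, this applies to $\nu_\emptyset$, whose norm is at most $2t$. Since $\nu_\emptyset^\uparrow(K)=C_w(K)-C_{w'}(K)$, the last assertion of the theorem is proved.

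*Step 4: arbitrary $t$.* Begin with $D=\{a\}$. While some $b\notin D$ satisfies

$$(w+w')\{G:G\supseteq D,\ b\notin G\}>1,$$

add $b$ to $D$. The quantity $C_w(D)+C_{w'}(D)$ starts at no more than $2t$ and drops by more than 1 at each addition. The process therefore stops with $|D|\le2t+1$.

List the points of $K\setminus D$ as $b_1,\dots,b_m$. Let $\nu^{(i)}$ be the restriction of $w-w'$ to $\{G:G\supseteq D,\ b_i\notin G\}$. The stopping rule gives $\|\nu^{(i)}\|\le1$. By inclusion–exclusion,

$$\nu^{(i)}=\sum_{A\subseteq D\setminus\{a\}}(-1)^{|A|}\nu_{A\cup\{b_i\}},$$

so $\nu^{(i)}$ is flat and Eq. (4) applies to it.

A grain containing $D$ either equals $K$ or has a first missing point $b_i$. Thus

$$C_w(K)-C_{w'}(K)=C_w(D)-C_{w'}(D)-\sum_{i=1}^m\bigl(\nu^{(i)}\bigr)^\uparrow(\{b_1,\dots,b_{i-1}\}).$$

The first difference on the right is $O(\delta)$, by Eqs. (1) and (3). Each of the remaining $m<|K|$ terms is $O(\delta^\theta)$. □

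### 2.3. Ramifications: estimating the grains

The proof uses the unknown grain measure as a source of extra noise. The estimator does not need to know it, because covering probabilities can be estimated for all test sets at once.

Given $N$ independent images, let $\hat R(A)$ be the fraction of them that cover $A$. Let $\hat w$ minimize $\max_A|R_{\hat w}(A)-\hat R(A)|$ over the compact set $\mathcal W_t$, and put $\hat C=C_{\hat w}$.

**Corollary 1.** *Let $w\in\mathcal W_t$ and $\varepsilon,\gamma\in(0,1)$. If*

$$N\ge2\,(cn/\varepsilon)^{2/\theta}\ln(2^{n+1}/\gamma),$$

*then with probability at least $1-\gamma$,*

$$|\hat C(K)-C_w(K)|\le\varepsilon\quad\text{for all non-empty }K\subseteq L.\tag{5}$$

*If $t<\pi$, then $cn$ may be replaced by $c$.*

**Proof.** Put $\eta=(\ln(2^{n+1}/\gamma)/2N)^{1/2}$. By Hoeffding's inequality and a union bound, $\max_A|\hat R(A)-R_w(A)|\le\eta$ with probability at least $1-\gamma$. The choice of $\hat w$ then gives $\max_A|R_{\hat w}(A)-R_w(A)|\le2\eta$. Apply Theorem 1. □

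Individual intensities can now be estimated by

$$\tilde w(S)=\max\Bigl\{0,\ \hat C(S)-\sum_{b\notin S}\hat C(S\cup\{b\})\Bigr\}.$$

Call a grain *maximal* if no other grain contains it.

**Corollary 2.** *Suppose Eq. (5) holds. Then $\tilde w(S)\le w(S)+n\varepsilon$ for every non-empty $S$, and $|\tilde w(S)-w(S)|\le n\varepsilon$ for every maximal grain $S$. If all grains are maximal, as happens when they have equal size, the latter bound holds for every non-empty $S$.*

**Proof.** The quantity $C_w(S)-\sum_{b\notin S}C_w(S\cup\{b\})$ is at most $w(S)$, with equality when $S$ is a maximal grain. It has at most $n$ terms. For the last assertion, a set that is not a grain has $w(S)=0\le\tilde w(S)\le n\varepsilon$. □

For a stationary model on $\mathbb Z^d$, a single image suffices. Suppose the grains have diameter at most an integer $\ell$ in the maximum norm, and take $L=\{-\ell,\dots,\ell\}^d$. The translates of $L$ by $(3\ell+1)\mathbb Z^d$ supply independent images. Every grain through the origin lies within $L$, so Corollary 2 applies to whole shapes. Suppose also that no shape fits properly inside another. Then, for fixed $t$ and $d$, the intensities of all shapes can be estimated within $\varepsilon$ from one image of size polynomial in $\ell$ and $1/\varepsilon$. The number of possible shapes is exponential in $\ell^d$.

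The window-independent form of Theorem 1 also passes to the continuum.

**Corollary 3.** *Let $X,X'$ be Boolean models in $\mathbb R^d$ with intensity measures $\Lambda,\Lambda'$ on the non-empty compact sets. Suppose that in both models every point is vacant with probability at least $e^{-t}$, where $t<\pi$. Then, for every non-empty compact $K$,*

$$|\Lambda\{G\supseteq K\}-\Lambda'\{G\supseteq K\}|\le c\sup_{A\subseteq K\text{ finite}}|P(X\supseteq A)-P(X'\supseteq A)|^\theta.$$

**Proof.** Apply Theorem 1 to non-empty finite sets $K_i$ that increase to a dense subset of $K$. Since the grains are closed, the families $\{G\supseteq K_i\}$ decrease to $\{G\supseteq K\}$. Their measures are at most $t$, so we may pass to the limit. □

## 3. Limits of the result, and polynomial-time cases

### 3.1. Three obstructions

The following examples show why $R_w$ cannot be replaced by $Q_w$, why maximality appears in Corollary 2, and why the exponent depends on $t$. Parts (a) and (b) adapt constructions from approximate inclusion–exclusion [7,23] and from noisy population recovery [18,19]. We write $d_{TV}$ for total variation distance.

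**Theorem 2.** *Let $m\ge2$ be an integer.*

*(a) On $n=m^2+1$ points there are $w,w'\in\mathcal W_1$ with*

$$\max_A|Q_w(A)-Q_{w'}(A)|\le e^{-m/2},\qquad|C_w(L)-C_{w'}(L)|\ge\frac1{2\sqrt m}.$$

*(b) On $n=22m^3$ points there are $w,w'\in\mathcal W_1$ with $d_{TV}(P_w,P_{w'})\le22m^2\,2^{-m}$, whose mean numbers of germs per point differ by at least $1/(2m^{3/2})$. The weights of each one-point grain differ by at least the same amount.*

*(c) Let $t>0$ and $k=2^{m-1}$. On $m(1+k/2)$ points there are two fixed-grain binomial models in $\mathcal W_t$, with $\lambda=1-e^{-t/k}$ and at most $k$ grains through each point, that have different grains and satisfy $d_{TV}\le t\,k^{-t/2}$.*

Distinguishing two laws with success probability $2/3$ requires at least $1/(3d_{TV})$ images. Part (b) therefore excludes any bound polynomial in $n$ and $1/\varepsilon$ for the mean number of germs, or for the intensities of arbitrary grains.

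**Proof.** For (a) and (b), let $\pi_s$ be the uniform law on the $s$-point subsets of $L$, and set

$$\nu=4^{-m}\sum_{i=-m}^m(-1)^i\binom{2m}{m+i}\pi_{i^2}.$$

The quantity $\pi_s^\uparrow(A)$ is a polynomial in $s$ of degree $|A|$. A difference of order $2m$ annihilates polynomials of lower degree, so

$$\nu^\uparrow(A)=0\quad\text{for }|A|<m.\tag{6}$$

We have $\|\nu\|=1$, and the positive and negative parts $\nu_\pm$ each have mass $1/2$. Also,

$$\alpha:=\nu(\emptyset)=4^{-m}\binom{2m}m\ge\frac1{2\sqrt m}.$$

Let $w_0$ give weight $1/2$ to every one-point set.

(a) Obtain $w$ and $w'$ by adding to $w_0$ the images of $\nu_+$ and $\nu_-$ under complementation. Then $H_w(A)-H_{w'}(A)=-\nu^\uparrow(A)$, which vanishes for $|A|<m$. For $|A|\ge m$, both generating functionals are at most $e^{-m/2}$. Finally, $C_w(L)-C_{w'}(L)=\alpha$.

For the other two parts we use a general bound. Suppose $w,w'\ge w_0$, and $w-w'$ agrees on non-empty sets with a measure $\mu$ of total mass zero. Differentiation along the segment from $w'$ to $w$ gives

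$$P_w-P_{w'}=\int_0^1\mu*P_{sw+(1-s)w'}\,ds.$$

Each $P_{sw+(1-s)w'}$ is the convolution of $P_{w_0}$ with a probability measure. Hence

$$d_{TV}(P_w,P_{w'})\le\tfrac12\|\mu*P_{w_0}\|.\tag{7}$$

(b) Obtain $w$ and $w'$ by adding $(n/m)\nu_+$ and $(n/m)\nu_-$ to $w_0$, discarding the mass at $\emptyset$. Under $\nu_++\nu_-$ the mean set size is $m/2$, the variance of a binomial $(2m,1/2)$ variable. So at most $1/2$ is added to the weight through any point, and $w,w'\in\mathcal W_1$. The numbers $|w|/n$ and $|w'|/n$ differ by $\alpha/m$. The one-point weights differ by $2\alpha/(m+1)\ge\alpha/m$.

Under $P_{w_0}$, the indicators $x_a$ of the events $a\in X$ are independent with mean $p=1-e^{-1/2}$. The density of $[S]*P_{w_0}$ with respect to $P_{w_0}$ is

$$\prod_{a\in S}\frac{x_a}p=\sum_{A\subseteq S}\ \prod_{a\in A}\Bigl(\frac{x_a}p-1\Bigr).$$

The products on the right are orthogonal, with squared norms $((1-p)/p)^{|A|}\le2^{|A|}$. Furthermore, $|\nu^\uparrow(A)|\le(m^2/n)^{|A|}$. By the Cauchy–Schwarz inequality and Eq. (6),

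$$\|\nu*P_{w_0}\|^2\le\sum_{j\ge m}2^j\binom nj\Bigl(\frac{m^2}n\Bigr)^{2j}\le\sum_{j\ge m}\Bigl(\frac{2em^3}n\Bigr)^j\le\frac43\,4^{-m}.$$

Now apply Eq. (7) with $\mu=(n/m)\nu$.

(c) Take a set $M$ of $m$ points. For each $a\in M$ introduce $k/2$ new points $b$, and include the grains $\{a,b\}$ in both models. Let $w_0$ now denote this common part. Add the non-empty even subsets of $M$ to one model, and the odd subsets to the other. Every grain has weight $t/k$, and every point of $M$ lies in $k$ grains.

Eq. (7) applies with $\mu=(t/k)\prod_{a\in M}(I-[\{a\}])$, a convolution product of norm $2t$. We have $\mu*[U]=0$ whenever $U$ meets $M$. Thus

$$d_{TV}\le t\,Q_{w_0}(M)=te^{-tm/2}\le t\,k^{-t/2}.\qquad\square$$

### 3.2. An arbitrary random set in known clutter

When the occluding model is known, Lemma 2 is itself an algorithm, and the occluded set need not be Boolean.

**Theorem 3.** *Let $U$ be an arbitrary random subset of $L$, and let $X$ be an independent Boolean set with grain measure $u\in\mathcal W_t$. Suppose $P_{su}$ can be simulated for $0\le s\le1$. For any $K\subseteq L$ and $\varepsilon,\gamma\in(0,1/2)$, the probability $P(U\supseteq K)$ can be estimated within $\varepsilon$, with confidence $1-\gamma$, from*

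$$N=O\bigl(\varepsilon^{-2/\theta}\ln(1/\gamma)\bigr)$$

*independent copies of $U\cup X$. The estimator uses $N$ simulations and $O(N(|K|+1))$ further real-arithmetic operations. The implied constants depend only on $t$.*

**Proof.** Take the least $J\ge1$ with $c_0\beta^J\le\varepsilon/2$, and let $\kappa=\sum_j|\kappa_j|$. For each observation $Y$, draw $j$ with probability $|\kappa_j|/\kappa$, and then draw $Z$ from $P_{(z_j-1)u}$. Record

$$\kappa\,\operatorname{sign}(\kappa_j)\,\mathbf 1\{Y\cup Z\supseteq K\}.$$

If $\mu$ is the law of $U$, the recorded value has mean $\bigl(\mu*\sum_j\kappa_jP_{z_ju}\bigr)^\uparrow(K)$. By Lemma 2 and Eq. (2), this is within $\varepsilon/2$ of $\mu^\uparrow(K)$. The recorded value has modulus at most $B^J=O(\varepsilon^{1-1/\theta})$. Average the values and apply Hoeffding's inequality. □

As an application, let $X$ be the set of erased positions of a random string, and let $U$ be the set of positions at which that string agrees with a given pattern. Then $U\cup X$ is observable, and Theorem 3 estimates the probability of the pattern. One-point grains give the setting of Ref. [15]. The polynomial bound proved there thus extends, with a larger exponent, to every known Boolean pattern of erasures in $\mathcal W_t$.

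### 3.3. The fixed-grain binomial model

In the model of Ref. [1] all grains have the same weight, so sampling errors can be removed by rounding. Nested grains then cause no difficulty. The argument combines known ideas: determination by intersections of logarithmic order [7,10], extension one point at a time [14], and the recursion behind Sauer's lemma [24]. Ref. [10] treats $\lambda=1/2$.

**Theorem 4.** *Consider a fixed-grain binomial model in $\mathcal W_t$ with unknown grains, at most $k$ of which pass through any point. Given $k$ and*

$$N=O\bigl(\lambda^{-2}k^6(4k)^{3t/2}\ln(2k)\ln(2n/\gamma)\bigr)$$

*independent images, all grains can be found exactly, with probability at least $1-\gamma$, in time polynomial in $n$, $k$ and $N$.*

**Proof.** We first construct, for any family $\mathcal C$ of sets, a family $\mathcal A(\mathcal C)$ of $|\mathcal C|$ test sets, each of size at most $\log_2|\mathcal C|$. The values $\mu^\uparrow(A)$ on these test sets will determine any signed measure $\mu$ on $\mathcal C$.

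If $\mathcal C$ or the ground set is empty, let $\mathcal A(\mathcal C)=\mathcal C$. Otherwise remove a point $b$ from the ground set, and put

$$\mathcal C_0=\{S\setminus\{b\}:S\in\mathcal C\},\qquad\mathcal C_1=\{S\in\mathcal C:b\notin S,\ S\cup\{b\}\in\mathcal C\},$$

$$\mathcal A(\mathcal C)=\mathcal A(\mathcal C_0)\cup\{A\cup\{b\}:A\in\mathcal A(\mathcal C_1)\}.$$

Since $|\mathcal C_0|+|\mathcal C_1|=|\mathcal C|$ and $|\mathcal C_1|\le|\mathcal C|/2$, the size bounds hold and the construction takes polynomial time. Suppose all tests vanish for $\mu$. By induction, the first group shows that the image of $\mu$ under deletion of $b$ is zero. So $\mu$ is supported on pairs $S,\ S\cup\{b\}$ with $S\in\mathcal C_1$, and takes opposite values within each pair. The second group then shows that these values are zero.

Next let $r=\lfloor\log_2k\rfloor+2$ and $\eta=\lambda/(40k^3)$. For $|A|\le r$ we have $Q_w(A)\ge e^{-tr}\ge(4k)^{-3t/2}$. By the multiplicative Chernoff bound,

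$$N\ge12\,\eta^{-2}e^{tr}\ln\bigl(2(n+1)^r/\gamma\bigr)$$

images give all these values of $\ln Q_w(A)$ within $\eta$, with probability at least $1-\gamma$. Assume this event. Eq. (1) then gives $C_w(A)$ within $4k\eta$ for $1\le|A|\le r$. In particular, a point lies in some grain if and only if it is covered in some image.

Fix such a point $a$, and let $\mu_a$ be the uniform law on the grains through $a$. Then

$$\mu_a^\uparrow(A)=C_w(A\cup\{a\})/C_w(\{a\})$$

is a fraction with denominator at most $k$. Since $C_w(\{a\})\ge\lambda$, its estimate has error at most $16k\eta/\lambda<1/(2k^2)$ when $|A|\le r-1$. Rounding to the nearest such fraction recovers it exactly.

Now enlarge a subwindow one point at a time. Suppose the law of the trace of a $\mu_a$-distributed grain on the current subwindow is known. It has at most $k$ support sets, so adding a point leaves a family $\mathcal C$ of at most $2k$ candidates. The test sets in $\mathcal A(\mathcal C)$ have size at most $r-1$. Solving the resulting rational linear system gives the new law. After $n$ steps we have $\mu_a$. Repeating this for every $a$ yields all grains. □

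By Theorem 2(c), an exponent of $k$ that grows linearly with $t$ is unavoidable.

## 4. Conclusions

At any fixed bound on coverage below one, polynomially many images determine the covering functional of the grains of a Boolean model to a prescribed additive accuracy. They also determine the intensity of each maximal grain. This stability comes from the covering functional of the image, and it fails for the generating functional. The mean number of germs and the intensities of non-maximal grains may require a superpolynomial number of images.

The exponent obtained in Theorem 1 deteriorates quickly with $t$, and has not been optimized. We have not shown that the estimator of Corollary 1 can be computed in polynomial time. We also leave open whether the factor $|K|$ is needed for $t\ge\pi$, and whether polynomially many images identify polynomially many nested grains of unequal intensities.

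## References

[1] N.D. Sidiropoulos, On the tractability of estimating the germ process of certain germ–grain random set models and related problems, Pattern Recognition 32 (1999) 1667–1674.

[2] G. Matheron, Random Sets and Integral Geometry, Wiley, New York, 1975.

[3] I.S. Molchanov, Statistics of the Boolean Model for Practitioners and Mathematicians, Wiley, Chichester, 1997.

[4] I.S. Molchanov, Statistics of the Boolean model: from the estimation of means to the estimation of distributions, Adv. Appl. Probab. 27 (1995) 63–86.

[5] D. Hug, G. Last, Z. Pawlas, W. Weil, Statistics for Poisson models of overlapping spheres, arXiv:1301.1499.

[6] N. Linial, N. Nisan, Approximate inclusion–exclusion, Combinatorica 10 (1990) 349–365.

[7] J. Kahn, N. Linial, A. Samorodnitsky, Inclusion–exclusion: exact and approximate, Combinatorica 16 (1996) 465–477.

[8] X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, M. Tancer, Simplifying inclusion–exclusion formulas, arXiv:1207.2591.

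[9] Y.E. Erginbas, J.S. Kang, E. Polito, K. Ramchandran, Adaptive sparse Möbius transforms for learning polynomials, arXiv:2602.06246.

[10] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R.E. Schapire, L. Sellie, On the learnability of discrete distributions, Proc. STOC, 1994.

[11] M. Kearns, Y. Mansour, Exact inference of hidden structure from sample data in noisy-OR networks, Proc. UAI, 1998; arXiv:1301.7391.

[12] Y. Halpern, D. Sontag, Unsupervised learning of noisy-or Bayesian networks, Proc. UAI, 2013; arXiv:1309.6834.

[13] S. Arora, R. Ge, T. Ma, A. Risteski, Provable learning of noisy-or networks, Proc. STOC, 2017; arXiv:1612.08795.

[14] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff, Restriction access, Proc. ITCS, 2012.

[15] A. Moitra, M. Saks, A polynomial time algorithm for lossy population recovery, Proc. FOCS, 2013.

[16] A. Wigderson, A. Yehudayoff, Population recovery and partial identification, Proc. FOCS, 2012.

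[17] A. De, M. Saks, S. Tang, Noisy population recovery in polynomial time, Proc. FOCS, 2016; arXiv:1602.07616.

[18] Y. Polyanskiy, A.T. Suresh, Y. Wu, Sample complexity of population recovery, Proc. COLT, 2017.

[19] A. De, R. O'Donnell, R.A. Servedio, Sharp bounds for population recovery, Theory of Computing 16 (2020).

[20] J.R. Cook, L.A. Stefanski, Simulation-extrapolation estimation in parametric measurement error models, J. Amer. Statist. Assoc. 89 (1994) 1314–1328.

[21] A. Barvinok, Combinatorics and Complexity of Partition Functions, Springer, Cham, 2016.

[22] B. Buchmann, R. Grübel, Decompounding: an estimation problem for Poisson random sums, Ann. Statist. 31 (2003) 1054–1074.

[23] R. Špalek, A dual polynomial for OR, arXiv:0803.4516.

[24] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.
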